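# Event-Triggered Distributed Estimation With Packet Loss: From Polynomial to Logarithmic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a lost packet costs in the event-triggered distributed estimator of He, Xing, Wu, and Johansson. The step size is of order $t^{-\nu}$ and the triggering threshold is of order $t^{-\epsilon}$. Each message is lost on each link with probability $p$, without the sender's knowledge. Over perfect links the error decays polynomially. We prove that if $\epsilon<\nu/2$, then for every $p\in(0,1)$ the estimator remains consistent, but its mean-square error lies between two negative powers of $\log t$. For single-hop networks with Gaussian noise, the exact exponent is $\log(1/p)/\log(\nu/(2\epsilon))$. If also $\nu<1$, almost no trajectory has a polynomial convergence rate. For $\epsilon>\nu/2$, in contrast, losses are asymptotically negligible for every $p<1$. Finally, we show that adding on the order of $\log t$ scheduled transmissions restores polynomial mean-square convergence, and that $o(\log t)$ of them cannot.

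## I. Introduction

Sensors that each observe part of an unknown parameter must exchange information to estimate all of it. Event-triggered schemes save energy by letting a sensor stay silent while it has nothing new to report. On a wireless link, however, the receiver cannot distinguish such silence from a lost message.

### A. Motivation and Challenges

In the estimator of [1], a sensor transmits when its estimate has moved by more than a decaying threshold since its previous transmission. Its neighbors keep using the last value they received. The analysis in [1] assumes that every message arrives.

One might expect occasional losses to be harmless. A message contains the whole estimate, so one delivery repairs all earlier losses on that link. The threshold tends to zero, so the sender should eventually transmit again.

The difficulty is how long this takes. Heuristically, if the inputs of a sensor stop changing, a message sent at time $\tau$ differs from the limit of its estimate only by noise of size $\tau^{-\nu/2}$. The next message is triggered when the threshold has fallen to that size, at a time near $\tau^{r}$ with $r=\nu/(2\epsilon)$. If $r>1$, only about $\log\log t/\log r$ attempts are made by time $t$. They all fail with a probability that is a power of $\log t$.

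Two obstacles separate this heuristic from a two-sided result. First, feedback from the network might keep a sensor within its threshold for much longer, particularly because its own noise acts only in the directions it observes. Second, a pathwise lower bound requires deadlocks to form at arbitrarily late times, although messages can trigger one another in long cascades.

### B. Related Work

Time-triggered consensus+innovations estimators tolerate random link failures [2]. Decaying thresholds were introduced into such estimators in [1], [3]. For power-law sequences and perfect links, [1] gives mean-square error $o(t^{-2\epsilon'})$ for every $\epsilon'<\min\{\epsilon,\nu/2\}$. Under further conditions, it also gives a polynomially decaying communication rate.

Later work obtains decaying data rates with binary messages [4] and includes packet loss [5]. Those schemes trigger on an artificially dithered signal rather than on the distance to the last message, so the mechanism above does not arise.

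In event-triggered control and consensus, losses are commonly handled by assuming a bound on the number of successive dropouts [6]–[8]. The closest of these works is [8], which combines a decaying threshold with such a bound and with a maximal inter-event time. Timers [9] and periodic resets [10] are known remedies for the ambiguity of silence. In [10] the messages are increments, so losses accumulate unless there is a reset.

We are not aware of an earlier result on the convergence rate of the estimator of [1] over lossy links, or on the number of scheduled transmissions it needs.

### C. Contributions

1. For $\epsilon<\nu/2$, we bound the mean-square error above and below by powers of $\log t$ on general digraphs (Theorem 3.1). We find the exact power for single-hop networks (Theorem 3.2).

2. In the same range, we prove almost-sure consistency. For $\nu<1$, the upper envelope of almost every error trajectory is $t^{-1/(\log\log t)^{\Theta(1)}}$ (Theorem 3.3).

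3. For $\epsilon>\nu/2$, the lossy event-triggered estimator is asymptotically equivalent to the one that communicates perfectly at every step (Theorem 3.4).

4. Order $\log t$ scheduled transmissions are necessary and sufficient to recover a polynomial mean-square rate when $\epsilon<\nu/2$ (Theorem 3.5).

We use constant measurement matrices, independent noise, and a common step size, which is a narrower model than that of [1]. The lower bounds show that the loss of rate already occurs in this basic case.

### D. Paper Organization

Section II describes the model and Section III states the results. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

**Notations.** Time intervals are sets of integers, and $\|\cdot\|$ is the Euclidean or induced norm. The symbols $c,C$ denote positive deterministic constants that may change from line to line. They may depend on all model parameters, but not on time. In estimates, a time smaller than $2$ inside a power or a logarithm is read as $2$.

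## II. Preliminaries and Problem Formulation

### A. Graph Preliminaries

The sensors form a digraph with node set $\mathcal V=\{1,\dots,N\}$ and a nonempty link set $\mathcal E$, without self-loops. A link $(i,j)$ carries messages from the parent $j$ to the child $i$ and has weight $a_{ij}>0$. All other weights are zero. Let $d_i=\sum_j a_{ij}$, and let $\mathcal L=\operatorname{diag}(d_i)-[a_{ij}]$ be the Laplacian. The network is *single-hop* if no sensor has both a parent and a child.

### B. Problem Setup

Sensor $i$ observes the parameter $\theta\in\mathbb R^M$ through
$$y_i(t)=H_i\theta+v_i(t),\qquad t=0,1,\dots$$

The messages at time $0$ are delivered. Each link has its own sequence of coins, and the $k$-th coin decides the fate of the $k$-th later message on that link. Each coin indicates a loss with probability $p\in(0,1)$. The coins are independent of one another and of the noise. There are no acknowledgments.

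Let $\mathcal F(t)$ be generated by the noise before time $t$ and the coins used up to time $t$. At a bounded stopping time $\sigma$, the unused coins are again i.i.d. and independent of $\mathcal F(\sigma)$.

As in [1], the communication rate $\lambda_c(t)$ is the number of messages put on links up to time $t$, divided by $t|\mathcal E|$. Our problem is to determine how the convergence rate depends on $p$, the step size, and the threshold.

## III. Main Results

### A. Event-triggered estimation over lossy links

Let $\hat x_j(t)$ be the last value sent by $j$ at or before time $t$. Let $\tilde x_{ij}(t)$ be the last value received by $i$ from $j$ at or before time $t$. The algorithm of [1] then reads as follows.

**Algorithm 1.** At each time $t$, sensor $i$ performs three steps.

1. It sends $x_i(t)$ to its children if $t=0$ or $\|x_i(t)-\hat x_i(t-1)\|>f_i(t)$.
2. It stores the messages that arrive.
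3. It updates
$$x_i(t+1)=x_i(t)+\alpha(t)H_i^{\sf T}\big(y_i(t)-H_ix_i(t)\big)+\alpha(t)\sum_j a_{ij}\big(\tilde x_{ij}(t)-x_i(t)\big).\tag{1}$$

Write $e_i=x_i-\theta$, and let $e$ be the stacked vector of the $e_i$. Put $G_i=H_i^{\sf T}H_i$ and $B=\mathcal L\otimes I_M+\operatorname{blockdiag}(G_i)$.

**Assumption 3.1.**

(i) $\alpha(t)=b(t+1)^{-\nu}$ and $f_i(t)=\phi_i(t+1)^{-\epsilon}$, where $0<\nu\le1$ and $b,\phi_i,\epsilon>0$.

(ii) Each $H_i$ is nonzero. The vectors $v_i(t)$ are independent over $i$ and $t$, identically distributed over $t$, centered, and sub-Gaussian. For each $z\ne0$, the variable $z^{\sf T}v_i(t)$ has a bounded density.

(iii) There are $\lambda>0$ and $\Pi=\operatorname{diag}(\pi_i)\otimes I_M\succ0$ such that $\Pi B+B^{\sf T}\Pi\succeq2\lambda\Pi$. If $\nu=1$, then $b\lambda>1/2$.

(iv) The initial estimates are deterministic, $e_i(0)\ne0$ for all $i$, and $\sum_ja_{ij}e_j(0)\neq0$ for some $i$.

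**Remark 3.1.** With $\Pi=I$, the matrix inequality in (iii) is the joint connectivity and observability condition of [1]. It also holds on every strongly connected digraph with $\sum_iG_i\succ0$, by taking for $\pi$ a positive left null vector of $\mathcal L$. In a single-hop network it holds if $G_j\succ0$ for every sensor without parents. For given initial estimates, (iv) excludes only finitely many values of $\theta$.

### B. Convergence and convergence rate

For $\epsilon<\nu/2$, define
$$r=\frac{\nu}{2\epsilon},\qquad \kappa_0=\frac{\log(1/p)}{\log r},\qquad \kappa_1=\frac{\log(1/p)}{2m^{N+1}\log\lceil5/\epsilon\rceil},\tag{2}$$
where $m\ge3$ is the least integer such that $N^2m^{N+1}p^{m-2}\le\sqrt p-p$.

**Theorem 3.1** (Logarithmic mean-square rate). *Under Assumption 3.1, let $\epsilon<\nu/2$. For every $p\in(0,1)$ and all large $t$,*
$$c(\log t)^{-|\mathcal E|\kappa_0}\le\mathbb E\|e(t)\|^2\le(\log t)^{-\kappa_1+o(1)}.$$

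*Proof.* See Section IV-B.

**Remark 3.2.** For $p\le1/2$, the integer $m$ is bounded in terms of $N$ alone, so both exponents are of order $\log(1/p)$ as $p\to0$.

The communication-rate theorem of [1] uses an auxiliary sequence that bounds the increments of the estimates. With this sequence chosen as in the proof and example there, its hypotheses force $\epsilon<\nu-1/2\le\nu/2$. All exponent pairs admitted by that theorem therefore lie in the range of Theorem 3.1.

**Theorem 3.2** (Exact exponent). *In the setting of Theorem 3.1, suppose that the network is single-hop and the noise is Gaussian. Then*
$$\mathbb E\|e(t)\|^2=(\log t)^{-\kappa_0+o(1)}.$$

*Proof.* See Section IV-C.

A slow mean-square rate could be due to a few exceptional trajectories. The next theorem shows that, for $\nu<1$, almost every trajectory is affected.

**Theorem 3.3** (Almost-sure behavior). *In the setting of Theorem 3.1, the following hold almost surely.*

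*(i) For every $\gamma>1/\kappa_1$, we have $\|e(t)\|\le t^{-1/(\log\log t)^{\gamma}}$ for all large $t$. In particular, $e(t)\to0$.*

*(ii) Suppose $\nu<1$. For every $0<\gamma<1/(|\mathcal E|\kappa_0)$, we have $\|e(t)\|\ge t^{-1/(\log\log t)^{\gamma}}$ for infinitely many $t$. In particular, $\limsup_t t^{\delta}\|e(t)\|=\infty$ for every $\delta>0$.*

*Proof.* See Section IV-D.

Let $e^\circ$ be the error of the ideal algorithm, which uses the same data and initial estimates but has $x_j(t)$ in place of $\tilde x_{ij}(t)$ in (1).

**Theorem 3.4** (Robustness of small thresholds). *Under Assumption 3.1, let $p\in(0,1)$. If $\epsilon>\nu/2$, then*
$$\mathbb E\|e(t)-e^\circ(t)\|^2=o(\alpha(t)),\qquad \mathbb E\|e(t)\|^2=O(\alpha(t)).$$
*If $\epsilon=\nu/2$ and $\nu<1$, then $\mathbb E\|e(t)\|^2=O(\alpha(t)\log^6t)$.*

*Proof.* See Section IV-E.

### C. Scheduled transmissions and communication rate

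Suppose now that every sensor also sends at each time in a deterministic set $\mathcal S$. These messages update $\hat x_i$ and can be lost like any others. Let $S(t)=|\mathcal S\cap[1,t]|$.

**Theorem 3.5** (Cost of recovery). *Under Assumption 3.1, let $\epsilon<\nu/2$.*

*(i) For every $\mathcal S$ and all large $t$,*
$$\mathbb E\|e(t)\|^2\ge c\,p^{|\mathcal E|S(t)}(\log t)^{-|\mathcal E|\kappa_0}.$$
*Hence a polynomial mean-square rate requires $\liminf_t S(t)/\log t>0$.*

*(ii) Let $\mathcal S=\{\lceil q^k\rceil:k\ge0\}$, where $q>1$ and $pq^{2\epsilon}<1$. Then $\mathbb E\|e(t)\|^2=O(t^{-2\epsilon}\log^6t)$. Almost surely, $\|e(t)\|\le t^{-\epsilon+o(1)}$ and $\lambda_c(t)=O(t^{\epsilon-\nu}\log^2t)$.*

*Proof.* See Section IV-F.

**Remark 3.3.** Geometrically spaced refreshes are familiar from networking protocols such as Trickle [11]. Part (i) shows that their number has the optimal order for Algorithm 1.

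## IV. Proofs of the Main Results

Assumption 3.1 is in force throughout. Scheduled transmissions are absent unless stated otherwise, but the results of Section IV-A and Lemma 4.4 hold with or without them.

### A. Estimates for the error recursion

Put
$$D_i=d_iI+G_i,\quad \xi_i=H_i^{\sf T}v_i,\quad \hat e_j=\hat x_j-\theta,\quad \tilde e_{ij}=\tilde x_{ij}-\theta,\quad \zeta_{ij}=\tilde e_{ij}-e_j.$$
Define the local noise process by
$$w_i(t+1)=(I-\alpha(t)D_i)w_i(t)+\alpha(t)\xi_i(t),\qquad w_i(0)=0.$$
For $Q\subseteq\mathcal V$, define a matrix $B_Q$ and a vector $g^Q(t)$ by
$$(B_Qg)_i=D_ig_i-\sum_{j\notin Q}a_{ij}g_j,\qquad \big(B_Qg^Q(t)\big)_i=\sum_{j\in Q}a_{ij}\tilde e_{ij}(t).$$
Thus $g^Q(t)$ is the equilibrium when the links with sender in $Q$ are frozen and all other links are perfect. In particular, $B_\emptyset=B$ and $g^\emptyset=0$.

After reordering the sensors, $B_Q$ is block triangular, and its diagonal blocks are principal submatrices of $B$. By Assumption 3.1(iii), its eigenvalues have real part at least $\lambda$. So $g^Q$ is well defined. Moreover, for each $\lambda'\in(0,\lambda)$,
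$$\Phi_Q(t,s):=\prod_{u=s}^{t-1}(I-\alpha(u)B_Q)\quad\text{satisfies}\quad\|\Phi_Q(t,s)\|\le Ce^{-\lambda'\sum_{u=s}^{t-1}\alpha(u)}.\tag{3}$$

Fix $\beta\in(\nu/2,\nu)$, with $\beta<b\lambda$ if $\nu=1$. Comparison with integrals gives, for $0\le\gamma\le\beta$,
$$\begin{gathered}\|\Phi_Q(t,s)\|\le C(s/t)^\beta,\qquad \sum_{u<t}\alpha(u)\|\Phi_Q(t,u+1)\|u^{-\gamma}\le Ct^{-\gamma},\\ \sum_{u<t}\alpha(u)^2\|\Phi_Q(t,u+1)\|^2\le C\alpha(t).\end{gathered}\tag{4}$$
By the last bound, $t^{\nu/2}w(t)$ is sub-Gaussian uniformly in $t$. Hence $\sup_t\|w(t)\|$ has moments of all orders.

Let $\Omega_T$ be the event that both of the following hold:

- $\|\xi(t)\|+t^{\nu/2}\|w(t)\|\le\log T$ for all $t\le T$;
- no link has more than $\log^2T$ consecutive losses among its first $T$ coins.

A union bound gives $\mathbb P(\Omega_T^c)\le CTe^{-c\log^2T}$. Almost surely, therefore, $\Omega_T$ holds for all large $T$, and
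$$\|w(t)\|\le t^{-\nu/2}\log t\quad\text{for all large }t.\tag{5}$$

Suppose no link with sender in $Q$ has a delivery in $(u,t]$. By (1), the process $\psi=e-w-g^Q(u)$ then satisfies
$$\psi_i(t+1)=(I-\alpha(t)D_i)\psi_i(t)+\alpha(t)\sum_{j\notin Q}a_{ij}\big(\tilde e_{ij}(t)-g_j^Q(u)\big),\tag{6}$$
or equivalently
$$\psi_i(t+1)=\big[(I-\alpha(t)B_Q)\psi(t)\big]_i+\alpha(t)\sum_{j\notin Q}a_{ij}\big(w_j(t)+\zeta_{ij}(t)\big).\tag{7}$$

To handle unbounded delays we use a contraction in a block maximum norm, as in the theory of asynchronous iterations [12]. The norm comes from coupled Lyapunov equations of the type used for Markov jump systems [13].

**Lemma 4.1.** *There are norms $|z|_i=(z^{\sf T}P_iz)^{1/2}$ and constants $c_0>0$, $\eta\in(0,1)$, and $t_0$ with the following properties, where $\mu_i=d_i+c_0$.*

*(a) Let $t\ge t_0$, $|z|_i\le\rho$, and $|z_j|_j\le(1+\eta)\rho$ for all $j$. Then $\mu_i\alpha(t)\le1$, and $z^+=(I-\alpha(t)D_i)z+\alpha(t)\sum_ja_{ij}z_j$ satisfies*
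$$|z^+|_i^2-(1-\eta)\rho^2\le(1-\mu_i\alpha(t))\big(|z|_i^2-(1-\eta)\rho^2\big).$$

*(b) If $D_ig_i=\sum_ja_{ij}\chi_{ij}g_j$ for all $i$, with $\chi_{ij}\in\{0,1\}$, then $g=0$.*

*(c) For all $T$, $\max_{t\le T}\|e(t)\|\le C(1+\max_{t\le T}\|w(t)\|)$. In particular, $\sup_t\|e(t)\|$ has moments of all orders.*

*Proof.* On $N$-tuples of symmetric matrices, define
$$(\mathcal TY)_i=G_iY_i+Y_iG_i+\sum_ja_{ij}(Y_i-Y_j),\qquad\langle Y,Y'\rangle=\sum_i\pi_i\operatorname{tr}(Y_iY_i').$$
Applying Assumption 3.1(iii) to each stacked column of $Y$, and using $G_i\succeq0$, gives $\langle Y,\mathcal TY\rangle\ge\lambda\langle Y,Y\rangle$. Therefore $Y=\int_0^\infty e^{-s\mathcal T}(I,\dots,I)\,ds$ converges and solves $\mathcal TY=(I,\dots,I)$.

The operator $-\mathcal T$ is the sum of the maps
$$Y\mapsto(-G_iY_i-Y_iG_i-d_iY_i)_i\quad\text{and}\quad Y\mapsto\Big(\sum_ja_{ij}Y_j\Big)_i.$$
Each generates a semigroup that preserves positive semidefiniteness. By the Lie product formula, so does $-\mathcal T$. The integrand is positive definite near $s=0$, so $Y_i\succ0$.

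Let $P_i=Y_i^{-1}$ and $c_0=\min_i\lambda_{\min}(P_i)$. We have
$$D_iY_i+Y_iD_i=I+d_iY_i+\sum_ja_{ij}Y_j,\qquad 2z^{\sf T}P_iz_j\le z^{\sf T}P_iY_jP_iz+|z_j|_j^2.$$
It follows that
$$2z^{\sf T}P_i\Big(-D_iz+\sum_ja_{ij}z_j\Big)\le-\mu_i|z|_i^2+\sum_ja_{ij}|z_j|_j^2.\tag{8}$$

Under the hypotheses of (a), this gives
$$|z^+|_i^2\le(1-\mu_i\alpha(t))|z|_i^2+\alpha(t)\big(d_i(1+\eta)^2+C\alpha(t)\big)\rho^2.$$
The last bracket is at most $(1-\eta)\mu_i$ when $\eta$ is small and $t_0$ is large. This proves (a).

For (b), apply (8) at an index maximizing $|g_i|_i$. It gives $0\le-c_0|g_i|_i^2$.

For (c), use (6) with $Q=\emptyset$. Each $\tilde e_{ij}(t)$ equals $\psi_j(\tau)+w_j(\tau)$ for some $\tau\le t$. Let $\rho$ be the larger of $\max_{i,\,t\le\min(t_0,T)}|\psi_i(t)|_i$ and $\eta^{-1}\max_{i,\,t\le T}|w_i(t)|_i$. Then $\rho\le C(1+\max_{t\le T}\|w(t)\|)$. By (a) and induction, $|\psi_i(t)|_i\le\rho$ for all $t\le T$. ∎

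**Lemma 4.2.** *Let $\bar\epsilon=\min\{\epsilon,\beta\}$ and $s\le t\le T$. On $\Omega_T$,*
$$\|e(t)\|\le C\log T,\qquad \|e(t+1)-e(t)\|\le C\alpha(t)\log T.$$
*If in addition the link $(i,j)$ has a delivery in $[s,t]$, then $\|\zeta_{ij}(t)\|\le Cs^{-\bar\epsilon}\log^3T$.*

*Proof.* The first two bounds follow from Lemma 4.1(c) and (1). A message sent by $j$ at a time $u\in[1,T]$ differs from its predecessor by at most
$$f_j(u-1)+\|e_j(u)-e_j(u-1)\|\le Cu^{-\bar\epsilon}\log T.$$
At most $\log^2T$ messages have been sent on the link since its last delivery, and all were sent after time $s$. Finally, $\|e_j(t)-\hat e_j(t)\|\le f_j(t)$. ∎

**Lemma 4.3.** *Let $\epsilon<\nu/2$, $2\le s\le u$, and $u^2\le t$. Suppose that the sensors in $Q$ are silent in $(u,t]$, and that every link with sender outside $Q$ has a delivery in $[s,u]$. Then, on $\Omega_t$,*
$$\|e(t)-g^Q(u)\|\le Cs^{-\epsilon}\log^3t.$$

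*Proof.* By Lemma 4.2, the terms $w_j+\zeta_{ij}$ in (7) have norm at most $Cs^{-\epsilon}\log^3t$ throughout $[u,t]$. Also $\|\psi(u)\|\le C\log t$. Apply (4) with $\gamma=0$, and note that $(u/t)^\beta\le u^{-\beta}\le s^{-\epsilon}$. ∎

### B. Proof of Theorem 3.1

In Sections IV-B to IV-D, $\epsilon<\nu/2$. We first count the messages of a sensor whose estimate is settling.

**Lemma 4.4.** *For every $C_0$ there is $C_1$ with the following property. If $\|e_j(u)-g\|\le C_0u^{-\nu/2}\log u$ for some vector $g$ and all $u\in[s,t]$, then the threshold test of sensor $j$ fires at most*
$$\Lambda(s,t):=\left\lceil\frac{\log(\log t/\log s)}{\log r}+C_1\right\rceil$$
*times in $(s,t]$.*

*Proof.* Discard the firings before a large constant time $u_*$. Let $u<u'$ be two of the remaining firing times. The message preceding time $u'$ was sent in $[u,u')$, so $f_j(u')\le2C_0u^{-\nu/2}\log u$.

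The logarithms $\ell_1<\ell_2<\cdots$ of the remaining firing times therefore satisfy
$$\ell_{k+1}\ge r\ell_k\big(1-C\log\ell_k/\ell_k\big)\ge\sqrt r\,\ell_k.$$
By the second inequality, the product of the factors in parentheses is bounded below by a positive constant. Hence $\log t\ge\ell_k\ge cr^k\ell_1\ge cr^k\log s$. ∎

**Lower bound.** If no link has a delivery in $(s,t)$, then (7) with $Q=\mathcal V$ gives
$$e(u)-g^{\mathcal V}(s)=\Phi_{\mathcal V}(u,s)\big(e(s)-w(s)-g^{\mathcal V}(s)\big)+w(u),\qquad s\le u\le t.\tag{9}$$

By (5), there is a constant $C$ for which
$$E_1=\{\|w(u)\|\le Cu^{-\nu/2}\log u\text{ for all }u\}$$
has probability at least $1/2$. On $E_1$, (4) and (9) show that
$$\|e(u)-g^{\mathcal V}(0)\|\le C_0u^{-\nu/2}\log u$$
up to and including the first positive time at which a delivery occurs.

Let $E_2$ be the event that the first $\Lambda(0,t)$ coins of every link are losses. On $E_1\cap E_2$ there is no delivery in $[1,t]$. Indeed, by Lemma 4.4, the first delivered message would be among the first $\Lambda(0,t)$ messages on its link.

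Assumption 3.1(iv) gives $g^{\mathcal V}(0)\ne0$. Thus $\|e(t)\|\ge c$ on $E_1\cap E_2$ for large $t$. The two events are independent, so
$$\mathbb E\|e(t)\|^2\ge c\,p^{|\mathcal E|\Lambda(0,t)}\ge c(\log t)^{-|\mathcal E|\kappa_0}.$$

**Upper bound.** If a set $Q$ stays silent while the rest of the network communicates, its last messages must nearly agree with the equilibrium $g^Q$ that they induce. The next lemma shows that this is unlikely.

**Lemma 4.5.** *For every nonempty $Q\subseteq\mathcal V$,*
$$\mathbb P\Big(\max_{j\in Q}\|\hat e_j(t)-g_j^Q(t)\|\le t^{-4}\Big)\le Ct^{-2}.\tag{10}$$
*Moreover, $\mathbb P(\|g^{\mathcal V}(t)\|\le t^{-4})\le Ct^{-2}$.*

*Proof.* The maximum in (10) changes only when a sensor in $Q$ sends. It is positive at time $0$. Otherwise, $g^Q(0)$ would satisfy the equations of Lemma 4.1(b) with $\chi_{ij}\equiv1$, and so $e_j(0)=0$ for $j\in Q$.

For large $t$, the event in (10) therefore implies that some $k\in Q$ sends at some time $u\in[1,t]$ with
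$$\|e_k(u)-g_k^Q(u)\|\le t^{-4}.\tag{11}$$
Here we take $u$ to be the last sending time of $Q$ up to time $t$.

Fix $u$ and $k$. Condition on all coins and on all noise variables except $v_k(u-1)$. This fixes the past before time $u$, the messages of the other sensors at time $u$, and the set $U$ of children that would receive a message sent by $k$ at time $u$. If $k$ sends, then
$$e_k(u)-g^Q_k(u)=(I-\Gamma_U)e_k(u)+Z,$$
where $Z$ is fixed and $\Gamma_Uz$ is the $k$-th block of $g=B_Q^{-1}(a_{ik}\mathbf 1_{i\in U}z)_i$.

If $\Gamma_Uz=z$, then this $g$ has $g_k=z$ and satisfies the equations of Lemma 4.1(b), so $z=0$. Hence the finitely many matrices $I-\Gamma_U$ are invertible.

The vector $e_k(u)$ is a fixed vector plus $\alpha(u-1)H_k^{\sf T}v_k(u-1)$. By Assumption 3.1(ii), the probability that $k$ sends and (11) holds is at most $Ct^{-4}/\alpha(u-1)\le Ct^{-3}$. Summing over $u$ and $k$ proves (10).

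For the second claim, choose $i$ as in Assumption 3.1(iv). The vector $D_ig_i^{\mathcal V}=\sum_ja_{ij}\tilde e_{ij}$ is nonzero at time $0$ and changes only when $i$ receives a message. After a delivery from $k$ at time $u$, it has the form $a_{ik}e_k(u)+Z$. The same conditioning and union bound apply. ∎

**Lemma 4.6.** *Partition a time interval into $m^{N+1}$ consecutive cells, where $m\geq 2$ is any integer. There is a subinterval, made of $m$ consecutive nonempty groups of cells, such that every sensor is either silent in the whole subinterval or sends in each of the $m$ groups.*

*Proof.* Start with the whole interval and split it into $m$ groups with equal numbers of cells. If the conclusion fails, some sensor that sends in the interval is silent in one group. Pass to that group and repeat. The set of silent sensors grows strictly at each passage, so there are at most $N$ passages. ∎

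**Proposition 4.1.** *For $2\le s\le t$, the following holds with $\kappa=\kappa_1$:*
$$\mathbb P\big(\text{some link has no delivery in }(s,t]\big)\le C\Big(\frac{\log s}{\log t}\Big)^{\kappa}+Cs^{-c}.\tag{12}$$

*Proof.* We may assume that $s$ is large. Take $m$ as in (2), and put $K=m^{N+1}$, $R=\lceil5/\epsilon\rceil$, and $s_k=s^{R^k}$. Group the cells $(s_k,s_{k+1}]$ into blocks $J_n=(s_{nK},s_{(n+1)K}]$.

Let $\Omega^*$ be the event that, for every $k\ge0$, $\Omega_{s_k}$ holds and none of the events in (10) occurs at time $s_k$. Then $\mathbb P(\Omega^*)\ge1-Cs^{-2}$.

Fix a link $(i,j)$. Let $A_n$ be the event that at least one of the following occurs:

- sensor $j$ sends in $J_n$, and its first message there is lost on $(i,j)$;
- for some link and some $k\in[nK,(n+1)K)$, the first $m-2$ messages on that link after time $s_k$ are all sent within $J_n$ and all lost.

Then $A_n\in\mathcal F(s_{(n+1)K})$ and
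$$\mathbb P\big(A_n\mid\mathcal F(s_{nK})\big)\le p+N^2Kp^{m-2}\le\sqrt p.\tag{13}$$

We claim that on $\Omega^*\setminus A_n$, the link $(i,j)$ has a delivery in $J_n$. Otherwise $j$ is silent in $J_n$. Lemma 4.6 gives a subinterval $(u_0,u_m]\subseteq J_n$ with groups $(u_{l-1},u_l]$, where $u_l\ge u_{l-1}^R$. Its set $Q$ of silent sensors contains $j$.

Every sensor outside $Q$ sends at least $m-2$ times in $(u_1,u_{m-1}]$. Since $A_n$ fails, each of its outgoing links has a delivery there. Also $g^Q(u_{m-1})=g^Q(u_0)$ and $\log u_m\le R^K\log u_0$. Lemma 4.3 therefore yields
$$\|e(u_m)-g^Q(u_0)\|\le Cu_1^{-\epsilon}\log^3u_m\le Cu_0^{-5}\log^3u_0.$$
For $l\in Q$, silence gives $\|e_l(u_m)-\hat e_l(u_0)\|\le f_l(u_m)\le Cu_0^{-5}$. Hence the event in (10) occurs at time $u_0$. This contradicts the definition of $\Omega^*$ and proves the claim.

The interval $(s,t]$ contains $\lfloor\log(\log t/\log s)/(K\log R)\rfloor$ blocks. Multiplying the bounds (13) and summing over links gives (12). ∎

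To finish, suppose that (12) holds with some $\kappa>0$. Take $s=\lceil e^{(\log\log t)^2}\rceil$ and $u=\lfloor\sqrt t\rfloor$. Apply (12) to $(s,u]$, and then Lemma 4.3 with $Q=\emptyset$. Outside an event of probability at most $(\log t)^{-\kappa+o(1)}$, we obtain $\|e(t)\|\le Cs^{-\epsilon}\log^3t$. This is smaller than every negative power of $\log t$.

On the exceptional event, use Hölder's inequality with the arbitrarily high moments in Lemma 4.1(c). It follows that
$$\mathbb E\|e(t)\|^2\le(\log t)^{-\kappa+o(1)}.\tag{14}$$
Taking $\kappa=\kappa_1$ completes the proof. ∎

### C. Proof of Theorem 3.2

Let $j$ be a sensor with a child. It has no parents, so $G_j=D_j\succeq\lambda I$, and $\xi_j$ has positive definite covariance. Write $\Psi_j(t,u)=\prod_{k=u}^{t-1}(I-\alpha(k)D_j)$.

For $u<t$, the vector $e_j(t)-\Psi_j(t,u)e_j(u)$ is centered Gaussian and independent of $\mathcal F(u)$. Moreover,
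$$\operatorname{Cov}\big(e_j(t)-\Psi_j(t,u)e_j(u)\big)\succeq ct^{-\nu}I\qquad\text{if }t-u\ge t^\nu/2.\tag{15}$$
Indeed, for large $t$, each of the last $\lceil t^\nu/2\rceil$ noise terms contributes at least $ct^{-2\nu}I$. For bounded $t$, the last term suffices.

**Lemma 4.7.** *Let $r<r'<2r$ and $T=\lceil s^{r'}\rceil$. The probability that $j$ is silent in $(s,T]$ is at most $Cs^{-c}$.*

*Proof.* Let $s$ be large and put $\gamma=\epsilon r'-\nu/2\in(0,\nu/2)$. We work on $\Omega_T$, where $\|e_j(t)\|\le Ct^{-\nu/2}\log s$ for $t\le T$.

Let $\tau\le s$ be the last sending time of $j$ up to time $s$. Silence in $(s,T]$ implies
$$\|e_j(\tau)\|\le f_j(T)+\|e_j(T)\|\le Cs^{-\nu/2-\gamma}.\tag{16}$$
This excludes $\tau=0$. By (15) and a union bound over times, (16) holds with $1\le\tau\le2s^{\gamma/2}$ with probability at most $Cs^{-\gamma/2}$.

Otherwise, $\tau\in(n,2n]$ for a power of two $n\in[s^{\gamma/2},s]$. Fix such an $n$ and put
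$$\sigma=n^{-\nu/2},\qquad\delta=n^{-\gamma},\qquad\ell=\sigma n^{1+\epsilon}=o(n),\qquad z=\hat e_j(n/2).$$
Since $\sigma\log s=o(n^{-\epsilon})$, the sensor sends at most once in $(n/2,2n]$. Thus $\tau$ is the first time after $n/2$ at which $\|e_j(t)-z\|>f_j(t)$.

On this interval, the one-step changes of $e_j$ and $f_j$ are $o(\delta\sigma)$. By (16), $\|e_j(\tau)\|\le C\delta\sigma$. Hence
$$\big|f_j(\tau)-\|z\|\big|\le C\delta\sigma.$$
The slope of $f_j$ has order $n^{-1-\epsilon}$. The times in $(n,2n]$ that satisfy this inequality therefore form an $\mathcal F(n/2)$-measurable interval $[t_1,t_2]$ with $t_2-t_1\le C\delta\ell$. We condition on $\mathcal F(n/2)$ and distinguish two cases.

*Case 1: $\ell\le\delta^{-1/2}n^\nu$.* Over $[t_1,t_2]$, the drift moves $e_j$ by at most $C\delta^{1/2}\sigma\log n$, and the noise has total variance at most $C\delta^{1/2}\sigma^2$. By Kolmogorov's maximal inequality, the noise moves $e_j$ by at most $\delta^{1/8}\sigma$, except with probability $C\delta^{1/4}$. Outside this exception, (16) forces $\|e_j(t_1)\|\le C\delta^{1/8}\sigma$. By (15), that has probability at most $C\delta^{1/8}$.

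*Case 2: $\ell>\delta^{-1/2}n^\nu$.* Put $k_*=\lfloor\delta^{-1/4}\rfloor$ and $u_k=t_1-k\lceil n^\nu\log^2n\rceil$ for $1\le k\le k_*+1$. These times lie in $[t_1-\ell,t_1)\subset(n/2,\tau)$, so
$$\|e_j(u_k)-z\|\le f_j(u_k)\le\|z\|+C\sigma.$$
Since $z\ne0$, it follows that $-z^{\sf T}e_j(u_k)/\|z\|\le C\sigma$. By (3), $\|\Psi_j(u_k,u_{k+1})e_j(u_{k+1})\|\le\sigma$. Therefore
$$-\frac{z^{\sf T}}{\|z\|}\big(e_j(u_k)-\Psi_j(u_k,u_{k+1})e_j(u_{k+1})\big)\le C\sigma,\qquad1\le k\le k_*.$$
The left sides are conditionally independent centered Gaussian variables, with variance at least $c\sigma^2$ by (15). The probability is thus at most $(1-c)^{k_*}\le C\delta^{1/8}$.

Summing over $n$ gives a contribution of at most $Cs^{-\gamma^2/16}$. Adding the earlier contribution and $\mathbb P(\Omega_T^c)$ proves the lemma. ∎

For the upper bound, put $s_0=s$ and $s_{k+1}=\lceil s_k^{r'}\rceil$. With probability at least $1-Cs^{-c}$, every sensor with a child sends in every window $(s_k,s_{k+1}]$. Given the past, the probability that a given link carries a message in a window and loses the first one is at most $p$.

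The interval $(s,t]$ contains at least $\log(\log t/\log s)/\log r'-C$ windows. Hence (12), and therefore (14), holds with $\kappa=\log(1/p)/\log r'$. Let $r'\downarrow r$.

For the lower bound, fix a link $(i,j)$. Define $E_1$ and $E_2$ as in Section IV-B, using only $w_j$ and the coins of this link. Their intersection has probability at least $c(\log t)^{-\kappa_0}$. On it, Lemma 4.4 with $g=0$ gives $\tilde e_{ij}(u)=e_j(0)$ for all $u\le t$. Consequently,
$$e_i(t)=a_{ij}\big(I-\Psi_i(t,0)\big)D_i^{-1}e_j(0)+Z(t),$$
where $Z(t)$ is the response to $e_i(0)$, to $\xi_i$, and to the other links into $i$.

Since the network is single-hop, $Z(t)$ is independent of $E_1\cap E_2$. By (12), every link has infinitely many deliveries almost surely. The error of every parent tends to zero by (5). So $Z(t)\to0$ almost surely. Since $e_j(0)\ne0$, we obtain $\mathbb E\|e_i(t)\|^2\ge c(\log t)^{-\kappa_0}$. ∎

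### D. Proof of Theorem 3.3

**Part (i).** Choose $\gamma'\in(1/\kappa_1,\gamma)$. Put $t_n=2^{2^n}$ and $s_n=\lceil\exp(2^nn^{-\gamma'})\rceil$. By (12) and the Borel–Cantelli lemma, almost surely every link has a delivery in $(s_n,t_n]$ for all large $n$. For $t_{n+1}\le t\le t_{n+2}$, Lemma 4.3 then gives
$$\|e(t)\|\le Cs_n^{-\epsilon}\log^3t\le\exp\big(-c\log t/(\log\log t)^{\gamma'}\big).$$
This proves (i).

**Part (ii).** We first show that the network repeatedly comes to rest.

**Lemma 4.8.** *Let $\nu<1$. There is $C_2$ such that, for all large $s$, on $\Omega_{2s}$ some $u\in(s,2s]$ satisfies*
$$\|e(u)-g^{\mathcal V}(u)\|\le C_2u^{-\nu/2}\log u.\tag{17}$$

*Proof.* Put $\ell=\lceil\log^2(2s)\rceil+1$ and $m'=(2\ell+1)\ell$. Since $\nu<1$, we can partition $(s,2s]$ into $(m')^{N+1}$ cells, on each of which the step sizes sum to at least $1$. Apply Lemma 4.6 with $m'$ in place of $m$. Let $Q$ be the set of sensors that are silent in the resulting subinterval.

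Combine its groups into rounds $(u_k,u_{k+1}]$, $0\le k\le2\ell$, of $\ell$ groups each. On $\Omega_{2s}$, every link with sender outside $Q$ has a delivery in every round.

Let $\psi=e-w-g^Q(u_0)$, and define
$$W=\max_{i,\ s\le t\le2s}|w_i(t)|_i,\qquad\rho_k=\max\Big\{W/\eta,\ \max_{i,\ u_k\le t\le u_{2\ell+1}}|\psi_i(t)|_i\Big\}.$$
For $t\ge u_{k+1}$, each input $\tilde e_{ij}(t)-g_j^Q(u_0)$ in (6) equals $\psi_j(\tau)+w_j(\tau)$ for some $\tau\in(u_k,t]$. So Lemma 4.1(a) applies with $\rho=\rho_k$, and with $z_j=0$ for $j\in Q$. After one further round it gives
$$\rho_{k+2}\le\max\{W/\eta,\vartheta\rho_k\},\qquad\vartheta=(1-\eta+\eta e^{-c_0})^{1/2}<1.$$

Since $\rho_0\le C\log s$ and $W\le Cs^{-\nu/2}\log s$, throughout the last round we have
$$\|e(t)-g^Q(u_0)\|\le Cs^{-\nu/2}\log s<\tfrac12\min_if_i(2s).$$
No sensor can send twice in that round. A sensor outside $Q$ would send at least $\ell\ge2$ times there, so $Q=\mathcal V$. Every time in the last round therefore satisfies (17). ∎

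Put $\bar\kappa=|\mathcal E|\kappa_0$, and now define
$$s_1=2,\qquad s_{n+1}=s_n^{L_n},\qquad L_n=\lceil(n+1)^{1/\bar\kappa}\rceil.$$
Let $\sigma_n$ be the first time in $(s_n,2s_n]$ satisfying (17), or $2s_n$ if there is none. It is a stopping time with $\sigma_n\le s_{n+1}$.

Combine Lemma 4.8 with (4), (5), and (9). There is a deterministic $C_0$ such that, almost surely for all large $n$,
$$\|e(u)-g^{\mathcal V}(\sigma_n)\|\le C_0u^{-\nu/2}\log u\tag{18}$$
from time $\sigma_n$ up to and including the next delivery time. Let $\Lambda$ be the corresponding function from Lemma 4.4.

Consider the first $\Lambda(s_n,s_{n+1})$ messages on each link after time $\sigma_n$. Let $A_n$ be the event that all of these that are sent by time $s_{n+1}$ are lost. Then $A_n\in\mathcal F(s_{n+1})$ and
$$\mathbb P\big(A_n\mid\mathcal F(s_n)\big)\ge p^{|\mathcal E|\Lambda(s_n,s_{n+1})}\ge cL_n^{-\bar\kappa}\ge c/n.$$
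Lévy's conditional Borel–Cantelli lemma states that adapted events occur infinitely often almost surely when their conditional probabilities have infinite sum [14]. Thus $A_n$ occurs infinitely often.

For such a large $n$, there is no delivery in $(\sigma_n,s_{n+1}]$. Indeed, by (18) and Lemma 4.4, the first delivered message would be one of those that $A_n$ declares lost.

By Lemma 4.5 and the Borel–Cantelli lemma, $\|g^{\mathcal V}(u)\|>u^{-4}$ for all large $u$. At $t=s_{n+1}$, (18) now gives
$$\|e(t)\|\ge(2s_n)^{-4}-C_0t^{-\nu/2}\log t\ge s_n^{-5}=t^{-5/L_n}.$$
Finally, $\log\log s_{n+1}=O(n\log n)$, so $L_n\ge(\log\log t)^{1/\bar\kappa-o(1)}$. This proves (ii). ∎

### E. Proof of Theorem 3.4

Put $\omega=\max\{2\nu-2\epsilon,\nu/2\}$. In both cases of the theorem, $0<\omega\le\nu$ and $\omega<1$. For large $t$, let $n=\lceil t^\omega\rceil$. Fix a link $(i,j)$ and a block $(u,u+n]\subseteq(t/2,t]$. Then
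$$n\alpha(u)\le C,\qquad f_j(u+n)\le Ct^{-\nu}\sqrt n.$$

Consider the modified network in which $j$ is forbidden to send after time $u$. If $j$ is silent in the block, the two networks agree up to time $u+n$. In the modified network, the values received by $j$ do not depend on $v_j(u),v_j(u+1),\dots$

Let $z$ be a unit eigenvector of $G_j$ with positive eigenvalue. Condition on $\mathcal F(u)$, on all coins, and on the noise of the other sensors. In the modified network, $z^{\sf T}(e_j(u+n)-\hat e_j(u))$ is then a constant plus
$$\sum_{k=u}^{u+n-1}b_k\,z^{\sf T}\xi_j(k),\qquad b_k=\alpha(k)\prod_{l=k+1}^{u+n-1}\big(1-\alpha(l)z^{\sf T}D_jz\big)\in[ct^{-\nu},Ct^{-\nu}].$$

This sum has standard deviation of order $t^{-\nu}\sqrt n$. By the Berry–Esseen theorem, its distribution function is uniformly within $Cn^{-1/2}$ of the Gaussian one with the same variance. It therefore lies in any given interval of length $2f_j(u+n)$ with probability at most $1-c$.

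So $j$ sends in the block with conditional probability at least $c$, whatever the coins are. Given $\mathcal F(u)$, the link has a delivery in the block with probability at least $c(1-p)$. The probability of no delivery in $(t/2,t]$ is thus at most $\exp(-ct^{1-\omega})$.

Lemma 4.2, Lemma 4.1(c), and the Cauchy–Schwarz inequality now give $\mathbb E\|\zeta_{ij}(t)\|^2\le Ct^{-2\bar\epsilon}\log^6t$. Since
$$e(t)-e^\circ(t)=\sum_{u<t}\alpha(u)\Phi_\emptyset(t,u+1)\Big(\sum_ja_{ij}\zeta_{ij}(u)\Big)_{i\in\mathcal V},$$
Minkowski's inequality and (4) yield
$$\mathbb E\|e(t)-e^\circ(t)\|^2\le Ct^{-2\bar\epsilon}\log^6t.$$
Also $\mathbb E\|e^\circ(t)\|^2\le C\alpha(t)$ by (4). We have $2\bar\epsilon>\nu$ when $\epsilon>\nu/2$, and $2\bar\epsilon=\nu$ when $\epsilon=\nu/2$. Both assertions follow. ∎

### F. Proof of Theorem 3.5

For (i), repeat the lower-bound argument of Section IV-B, with $E_2$ requiring $\Lambda(0,t)+S(t)$ initial losses on every link. Lemma 4.4 bounds the number of triggered messages, and at most $S(t)$ further messages are scheduled.

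For (ii), let $\chi=\log(1/p)/\log q$, so that $\chi>2\epsilon$. Let $\tau(t)$ be the last delivery time up to time $t$ on a given link $(i,j)$. The interval $[s,t]$ contains at least $\log(t/s)/\log q-C$ scheduled times. Hence
$$\mathbb P(\tau(t)<s)\le C(s/t)^\chi.\tag{19}$$

Summing over dyadic ranges gives $\mathbb E\,\tau(t)^{-2\epsilon}\le Ct^{-2\epsilon}$. Lemmas 4.1(c) and 4.2 then give $\mathbb E\|\zeta_{ij}(t)\|^2\le Ct^{-2\epsilon}\log^6t$. The mean-square bound follows from (7) with $Q=\emptyset$, (4), and Minkowski's inequality.

Next apply (19) with $t=2^n$ and $s=2^nn^{-2/\chi}$. By the Borel–Cantelli lemma, almost surely $\tau(t)\ge ct(\log t)^{-2/\chi}$ for all large $t$. Lemma 4.2, (5), (7), and (4) then give $\|e(t)\|\le t^{-\epsilon+o(1)}$.

Finally, before each triggered message up to time $t$, the estimate of sensor $j$ travels a distance greater than $f_j(t)$ from its preceding message. On $\Omega_t$, its total path length is at most $Ct^{1-\nu}\log^2t$ by Lemma 4.2. It therefore sends at most $1+S(t)+Ct^{1-\nu+\epsilon}\log^2t$ messages, which gives the bound on $\lambda_c(t)$. ∎

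## V. Examples

The numbers below are evaluated from the theorems. They are not simulation results.

### A. Example 1

Consider a single-hop Gaussian network satisfying Assumption 3.1, with $\nu=0.9$ and $\epsilon=0.15$. Here $r=3$. By Theorem 3.2, the mean-square error is $(\log t)^{-\kappa_0+o(1)}$, with the following exponents.

| $p$ | 0.01 | 0.1 | 0.3 |
|---|---|---|---|
| $\kappa_0$ | 4.19 | 2.10 | 1.10 |

Scheduling a transmission at every power of two gives mean-square error $O(t^{-0.3}\log^6t)$ for all $p<2^{-0.3}\approx0.81$. This schedule has 20 transmissions per sensor in the first million steps.

### B. Example 2

The seven-sensor network simulated in [1] has 11 links and uses $\nu=0.7$, so the critical threshold exponent is $0.35$. All threshold exponents tested there are at least $0.4$. By Theorem 3.4, they give mean-square error $O(t^{-0.7})$ for every $p<1$.

With $\epsilon=0.1$ and $p=0.5$, Theorem 3.1 instead gives the lower bound $c(\log t)^{-6.1}$. We have not estimated the constant $c$. On large networks with small $p$, the logarithmic term may dominate only after a very long time.

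## VI. Conclusion

Packet loss makes the convergence rate of the estimator of [1] discontinuous in the threshold exponent. If the threshold decays faster than the noise level of the estimates, losses are asymptotically negligible. If it decays more slowly, any positive loss probability reduces the mean-square rate to a power of $\log t$. Order $\log t$ scheduled transmissions are then necessary and sufficient for a polynomial rate.

Three questions remain open: the exact logarithmic exponent on general digraphs, the boundary case $(\nu,\epsilon)=(1,1/2)$, and whether a polynomial almost-sure rate can survive when $\nu=1$.
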